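# A dimensional correction to matrix AM–GM in spectral norm

Claude

*Autonomous unpublished manuscript*

*Projection counterexamples, a constant independent of the number of factors, and sharp thresholds in the dimension*

## Abstract

By how much can the symmetrized product of $n$ positive-semidefinite $N\times N$ matrices exceed the $n$th power of their mean? In Loewner order, Goyal [1] showed that no factor suffices, even for three projections in dimension three. In spectral norm, the factor $1$ conjectured by Recht and Ré is known to fail.

It is proved here that in spectral norm the factor $(2N)^{CN}$ suffices for every $n$. A factor $e^{c\min(n,N)}$ is necessary when $n\ge5$ and $N\ge8$. After taking $n$th roots, the conjectured inequality holds asymptotically if and only if $N=o(n)$.

For positive-semidefinite contractions whose mean has norm $\mu>0$, the factor is at most $\exp\big(13\sqrt{n(1-\mu)\log N/\mu}\big)$. The condition $\log N=o(n\mu)$ is then enough, and explicit projections show that $o$ cannot be replaced by $O$.

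As a consequence, on consistent least-squares problems with condition number $\kappa\ge2$ and $n\gg\kappa\log N$ terms, random reshuffling attains at least a $1-o(1)$ fraction of the mean-square convergence exponent of independent sampling on the same instance. This holds for every constant step size up to the projection step.

## 1 The original problem

For $N\times N$ matrices $A_1,\dots,A_n$, put

$$\mathcal M=\frac1n\sum_{i=1}^nA_i,\qquad \mathcal G=\frac1{n!}\sum_{\sigma\in S_n}A_{\sigma(n)}\cdots A_{\sigma(1)}.$$

Then $\mathcal G$ is the expected product over one shuffled pass, and $\mathcal M^n$ is the expected product of $n$ independent samples. Sun, Luo and Ye [2] conjectured that $\mathcal G\preceq\mathcal M^n$ for orthogonal projections. Goyal [1] proved that this remains false after multiplying the right side by any constant.

Worst-case convergence rates depend only on the spectral norm $\|\cdot\|$. Let $\mathcal C(n,N)$ be the least constant such that

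$$\|\mathcal G\|\le\mathcal C(n,N)\,\|\mathcal M\|^n \tag{1}$$

for all Hermitian positive-semidefinite $A_1,\dots,A_n$ of size $N$. Recht and Ré [3] conjectured that $\mathcal C(n,N)=1$. Lai and Lim [4] and De Sa [5] disproved this.

Those counterexamples leave open whether the failure can change the rate per step, which is governed by $\mathcal C(n,N)^{1/n}$. This note shows that the dimension decides the matter. Section 2 gives the lower bounds. Section 3 treats arbitrary positive-semidefinite matrices, Section 4 treats bounded ones, and Section 5 gives the algorithmic consequence. All examples are real, so the results hold over both fields.

**Notation.** Write $|\cdot|$ for the Euclidean norm and $\operatorname{Re}Z=(Z+Z^*)/2$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. A *state* is a matrix $\rho\succeq0$ of trace one. Two standard facts are used throughout:

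$$\mathcal G=\partial_1\cdots\partial_n\,e^{\sum_i z_iA_i}\Big|_{z=0},\qquad \log\|e^Z\|\le\lambda_{\max}(\operatorname{Re}Z)=\max_{\rho\text{ a state}}\operatorname{tr}(\rho\operatorname{Re}Z). \tag{2}$$

The first holds because $n!\,\mathcal G$ is the coefficient of $z_1\cdots z_n$ in $(\sum z_iA_i)^n$. The second follows by differentiating $|e^{tZ}x|^2$.

## 2 Projection counterexamples in norm

**Theorem 1.**

(a) *For each integer $t\ge1$ there are $5t$ real orthogonal projections in dimension $8^t$ with*

$$\mathcal M=\tfrac12I,\qquad \mathcal G=\left(-\tfrac{19}{16}\right)^t\mathcal M^{5t}.$$

(b) *For integers $t\ge400$ and $L\ge1$ there are $n=(5t+1)L-1$ real orthogonal projections in dimension $N=8^tL$ with*

$$\frac{5t}{2n}\le\|\mathcal M\|\le\frac{5t+4}{2n},\qquad \|\mathcal G\|\ge e^{n/50}\|\mathcal M\|^n.$$

*Proof.* (a) Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. The symmetric involutions

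$$X\otimes I\otimes I,\quad Z\otimes X\otimes I,\quad Z\otimes Z\otimes X,\quad Z\otimes Z\otimes Z$$

anticommute in pairs. They define a linear map $\Gamma$ from $\mathbb R^4$ to symmetric $8\times8$ matrices with $\Gamma(v)^2=|v|^2I$.

Let $v_1,\dots,v_5$ be the unit vertices of a regular simplex, so that $\sum v_i=0$ and $\langle v_i,v_j\rangle=-1/4$ for $i\ne j$. The matrices $P_i=(I+\Gamma(v_i))/2$ are orthogonal projections with mean $I/2$.

Expanding the products gives $2^5\mathcal G=\sum_J G_J$, where $G_J$ is the symmetrized product of the $\Gamma(v_j)$ with $j\in J$. Thus $|J|!\,G_J$ is the multilinear coefficient of $\Gamma(\sum_{j\in J}z_jv_j)^{|J|}$.

If $|J|=2k$, the identity $\Gamma(v)^{2k}=|v|^{2k}I$ gives $G_J=(-1/4)^kI$. If $|J|$ is odd, $G_J$ is a multiple of $\sum_{j\in J}\Gamma(v_j)$, with a coefficient depending only on $|J|$. The odd terms therefore sum to zero, and

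$$2^5\mathcal G=\left(1-\tfrac{10}4+\tfrac5{16}\right)I=-\tfrac{19}{16}I.$$

For general $t$, place one copy of this family on each factor of $(\mathbb R^8)^{\otimes t}$. Different copies commute, and a uniform permutation orders the copies independently and uniformly. Hence the symmetrized products multiply.

(b) Put $h=5t$ and $\gamma=(19/16)^t$, and let $P_1,\dots,P_h$ be the projections from (a). On $\mathbb R^L\otimes\mathbb R^{8^t}$, take the projections

$$e_je_j^T\otimes P_i\quad(j\le L,\ i\le h),\qquad \tfrac12(e_j+e_{j+1})(e_j+e_{j+1})^T\otimes I\quad(j<L).$$

Call them the $j$th group and the $j$th link. The groups sum to $(h/2)I$. The odd links sum to a projection, as do the even links. This gives the bounds on $\|\mathcal M\|$.

The $(L,1)$ block of a product of all $n$ factors must use the entry $\frac12e_{j+1}e_j^T$ of every link. It vanishes unless the factors act in the order group 1, link 1, group 2, and so on. By (a), the $(L,1)$ block of $n!\,\mathcal G$ is therefore $\pm2^{1-L}(h!\,2^{-h}\gamma)^LI$. Hence

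$$\frac{\|\mathcal G\|}{\|\mathcal M\|^n}\ge\frac{n^n}{n!}\,\frac{(h!\,\gamma)^L}{(h+4)^n}\ge\frac{h+4}{e^2\sqrt n}\left(\frac{\gamma}{e^3(h+4)}\right)^L\ge\left(\frac{\gamma}{e^3(h+4)^2}\right)^L.$$

The middle step uses $n!\le e\sqrt n\,(n/e)^n$, $h!\ge(h/e)^h$ and $(1+4/h)^h\le e^4$.

For $h\ge2000$ one has $\log\gamma\ge0.0343h$ and $3+2\log(h+4)\le0.0093h$. The ratio is thus at least $e^{hL/40}\ge e^{n/50}$. □

With $t$ fixed, part (b) gives an exponential violation in a dimension proportional to $n$. The next section shows that this cannot happen in any dimension of smaller order.

## 3 A finite multiplicative correction

**Theorem 2.** *For all $n,N\ge1$,*

$$\mathcal C(n,N)\le\min\left\{e^n,\ 4^N\binom{n+N}{N},\ (2N)^{CN}\right\}. \tag{3}$$

*For $n\ge5$ and $N\ge8$,*

$$\mathcal C(n,N)\ge e^{c\min(n,N)}. \tag{4}$$

*Consequently, as $n\to\infty$, one has $\mathcal C(n,N)^{1/n}\to1$ if and only if $N/n\to0$.*

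The proof uses three lemmas. The first reduces (1) to the scalar AM–GM inequality, at the cost of a determinant of degree at most $N$. Empty products equal $I$, and $0^0=1$.

**Lemma 3.** *If $A_1,\dots,A_k\succeq0$, $\sum A_i\preceq I$ and $\|U\|\le1$, then*

$$\|\mathcal G(UA_1,\dots,UA_k)\|\le4^N\binom{k+N}{N}k^{-k}.$$

*Proof.* Put $X=U\sum z_iA_i$, and let $\xi$ be a standard complex Gaussian vector in $\mathbb C^N$. For small $z$,

$$(I-X)^{-1}=\det(I-X)\ \mathbb E\big[\xi\xi^*e^{\xi^*X\xi}\big].$$

This identity follows by diagonalization for Hermitian $X$, and by analyticity in general. Let $d_J$ be the coefficient of $\prod_{i\in J}z_i$ in $\det(I-X)$. Taking the coefficient of $z_1\cdots z_k$ gives

$$k!\,\mathcal G(UA_1,\dots,UA_k)=\sum_Jd_J\ \mathbb E\Big[\xi\xi^*\prod_{i\notin J}\xi^*UA_i\xi\Big]. \tag{5}$$

Let $V=[A_1^{1/2}\ \cdots\ A_k^{1/2}]$ and $Z=\operatorname{diag}(z_1I,\dots,z_kI)$. Then $\det(I-X)=\det(I-ZV^*UV)$. So $\sum_{|J|=j}|d_J|$ is at most the sum of the absolute values of the $j\times j$ principal minors of $V^*UV$. That sum is at most the trace norm of the $j$th exterior power. Since $V^*UV$ is a contraction of rank at most $N$,

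$$\sum_{|J|=j}|d_J|\le\binom Nj.$$

Cauchy–Schwarz gives $\sum_i|\xi^*UA_i\xi|\le|\xi|^2$. By scalar AM–GM, a product of $l=k-j$ of these numbers has modulus at most $l^{-l}|\xi|^{2l}$. By Cauchy–Schwarz and unitary invariance, the expectation in (5) then has norm at most

$$l^{-l}\,\mathbb E\big[|\xi_1|^2|\xi|^{2l}\big]=a_l\binom{l+N}N,\qquad a_l=\frac{l!}{l^l}.$$

Since $a_{l-1}\le e\,a_l$, the right side of (5) has norm at most $(1+e)^N\binom{k+N}Na_k$. □

The second lemma allows an arbitrary background flow between the factors. Define

$$T(k)=11(k+1)^2\,4^N\binom{k+N}N.$$

**Lemma 4.** *Let $A_1,\dots,A_k\succeq0$, and let $B$ be a complex matrix with $\operatorname{Re}B+\sum A_i\preceq kI$. Then*

$$\Big\|\partial_1\cdots\partial_k\,e^{B+\sum z_iA_i}\big|_{z=0}\Big\|\le T(k).$$

*Proof.* The case $k=0$ follows from (2). For $k\ge1$, put $D_\tau=(k+1+\mathrm i\tau)I-B$. Its real part $Q$ does not depend on $\tau$, and $Q\succeq I+\sum A_i$. Laplace inversion expresses the derivative as the absolutely convergent integral

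$$\frac1{2\pi}\int_{\mathbb R}e^{k+1+\mathrm i\tau}\sum_{\sigma\in S_k}D_\tau^{-1}A_{\sigma(k)}D_\tau^{-1}\cdots A_{\sigma(1)}D_\tau^{-1}\,d\tau.$$

Put $A_i'=Q^{-1/2}A_iQ^{-1/2}$ and $U=Q^{1/2}D_\tau^{-1}Q^{1/2}$. Then $\sum A_i'\preceq I$. Also $\|U\|\le1$, because $\operatorname{Re}U^{-1}=I$. The sum over $\sigma$ equals $D_\tau^{-1}Q^{1/2}Y_\tau Q^{1/2}D_\tau^{-1}$, where

$$Y_\tau=(k-1)!\sum_jA_j'\,\mathcal G(UA_i':i\ne j).$$

Lemma 3 gives $\|Y_\tau\|\le k\,a_{k-1}4^N\binom{k+N}N$. By Plancherel's theorem,

$$\frac1{2\pi}\int_{\mathbb R}|Q^{1/2}D_\tau^{-1}x|^2d\tau=\int_0^\infty|Q^{1/2}e^{-tD_0}x|^2dt=\tfrac12|x|^2,$$

and the same holds for the adjoints. Cauchy–Schwarz now bounds the derivative by $\frac12e^{k+1}\sup_\tau\|Y_\tau\|$. The claim follows from $e^{k+1}a_{k-1}\le e^3\sqrt k$. □

For $J\subseteq\{1,\dots,n\}$ and $s\in\mathbb C^n$, put

$$g_J(s)=\prod_{i\in J}(1+s_i)e^{-s_i},\qquad g=g_{\{1,\dots,n\}}.$$

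**Lemma 5.** *If $s\in[-1,\infty)^n$, $|s|\ge1$ and $w\in\mathbb C^n$, then $|g(s+w)|\le\exp(-|s|/8+10|w|^2)$.*

*Proof.* Since $\min(s_i^2,|s_i|)\ge s_i^2/|s|$, it suffices to prove the scalar bound

$$F:=\log|1+s+w|-s-\operatorname{Re}w\le-\frac\omega8+10|w|^2,\qquad\omega=\min(s^2,|s|),$$

for real $s\ge-1$ and complex $w$. For every $t>0$,

$$\log|1+s+w|\le\log t+\frac{|1+s+w|^2-t^2}{2t^2}.$$

If $s\ge-1/2$, take $t=1+s$. This gives

$$F\le\log(1+s)-s+\frac{|s|}{1+s}|w|+2|w|^2\le-\frac\omega4+2\sqrt\omega\,|w|+2|w|^2.$$

Now use $2\sqrt\omega|w|\le\omega/8+8|w|^2$.

If $-1\le s<-1/2$, take $t=1/2$. This gives $F\le\frac12-\log2+|w|+2|w|^2$. Now use $|w|\le\frac1{16}+4|w|^2$ and $\omega\le1$. □

*Proof of Theorem 2.* Adding zero blocks increases $N$ without changing the ratio in (1). Adding the factor $\|\mathcal M\|I$ does the same for $n$. So $\mathcal C$ is nondecreasing in both arguments.

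For (4), apply Theorem 1(b) with $t=400$ and $L=\lfloor8^{-400}\min(n,N)\rfloor$. If this $L$ is zero, apply Theorem 1(a) with $t=1$ instead.

If $\sum A_i\preceq I$ and all $|z_i|=1$, then $\|\sum z_iA_i\|\le1$. Cauchy's estimate gives $n!\|\mathcal G\|\le1$, so $\mathcal C(n,N)\le n^n/n!\le e^n$.

The second bound in (3) is Lemma 3 with $U=I$. Its logarithm is at most $N\log(4e(1+n/N))$. Together with (4) and $\mathcal C\ge1$, this proves the final assertion of the theorem.

It remains to prove the bound independent of $n$. Normalize so that $\|\mathcal M\|\le1$. The plan is to show that all but polynomially many factors act together as an average over imaginary backgrounds $B$.

**Step 1: a scalar multiplier.** Let $E\subseteq\mathbb R^n$ be the orthogonal complement of $\{\theta:\sum\theta_i(A_i-I)=0\}$. Its dimension $r$ is at most $N^2$. The case $r=0$ is trivial, so assume $r\ge1$. The compact convex set

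$$\Sigma=\{(\operatorname{tr}\rho A_i-1)_{i\le n}:\rho\text{ a state}\}$$

lies in $E\cap[-1,\infty)^n$. The entire function

$$f(\zeta)=\exp\sum_i(1+\zeta_i)(A_i-I)$$

depends only on the projection of $\zeta$ onto $E+\mathrm iE$. By (2) and $\sum(A_i-I)\preceq0$,

$$\log\|f(\zeta)\|\le\max_{s\in\Sigma}\ s\cdot\operatorname{Re}\zeta.$$

The Paley–Wiener–Schwartz theorem [11, Theorem 7.3.1] says that an entire function with this bound is the Laplace transform of a distribution supported in $\Sigma$. Applied entrywise, it gives a matrix-valued distribution $\mathcal W$ on $E$, supported in $\Sigma$, with $f(\zeta)=\langle\mathcal W,e^{\zeta\cdot s}\rangle$.

Apply $\prod_{i\in J}(1+\partial_i)$ at $\zeta=\mathrm i\theta-\mathbf 1_J$, where $\theta\in E$. This yields

$$\langle\mathcal W,g_Je^{\mathrm i\theta\cdot s}\rangle=\Big(\prod_{i\in J}\partial_i\Big)e^{B+\sum_{i\in J}z_iA_i}\Big|_{z=0},\qquad B=\sum_{i\notin J}(A_i-I)+\mathrm i\sum_i\theta_i(A_i-I).$$

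In particular, $\mathcal G=\langle\mathcal W,g\rangle$. For every $J$, the matrix $B$ satisfies the hypothesis of Lemma 4 with $k=|J|$.

If $\phi(s)=\int_Ee^{\mathrm i\theta\cdot s}d\nu(\theta)$, let $\|\phi\|_{\mathcal F}$ denote the total variation of $\nu$. This is a Banach algebra norm. For $\phi\in C_c^\infty(E)$, integration against $\nu$ gives

$$\|\langle\mathcal W,\phi\rangle\|\le\|\phi\|_{\mathcal F},\qquad \|\langle\mathcal W,g_J\phi\rangle\|\le T(|J|)\,\|\phi\|_{\mathcal F}. \tag{6}$$

Fix orthonormal coordinates on $E$. Cauchy–Schwarz and Plancherel give

$$\|\phi_1*\phi_2\|_{\mathcal F}\le\|\phi_1\|_2\|\phi_2\|_2,\qquad \|\phi\|_{\mathcal F}\le\max_{\alpha\in\{0,1\}^r}\|\partial^\alpha\phi\|_2. \tag{7}$$

The second inequality uses the weight $\prod_{j\le r}(1+\theta_j^2)$ in these coordinates.

**Step 2: removing the tail.** Let $R_0=C_0r^2$, where $C_0$ is a large absolute constant, and let $R=(2r+1)R_0$.

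Choose a smooth probability density supported in the ball of radius $rR_0$ in $E$ and bounded by twice the uniform density on that ball. Let $\chi$ be its convolution with the indicator of the ball of radius $(r+1)R_0$. Then $\chi=1$ for $|s|\le R_0$ and $\chi=0$ for $|s|\ge R$. By (7),

$$\|\chi\|_{\mathcal F}\le\sqrt2\,(1+1/r)^{r/2}\le3.$$

Put $\Sigma'=\{s\in\Sigma:|s|\ge R_0-1\}$. Fix a smooth probability density on $[-1,1]$, rescale it to $[-r^{-1/2},r^{-1/2}]$, and take the $r$-fold product. Let $\psi$ be the convolution of this product with the indicator of the 2-neighborhood of $\Sigma'$. Then $\psi=1$ within distance 1 of $\Sigma'$, and $\psi=0$ beyond distance 3. Also $|\partial^\alpha\psi|\le(C\sqrt r)^{|\alpha|}$ for $\alpha\in\{0,1\}^r$.

Apply Lemma 5 and Cauchy's estimate on polydiscs of radius $r^{-1/2}$. By Leibniz's rule,

$$|\partial^\alpha(g\psi)(s)|\le(Cr)^re^{-|s|/8}\,\mathbf 1_{\{|s|\ge R_0-4\}}.$$

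Since $\int_Ee^{-|s|/8}ds\le(16\sqrt r)^r$, it follows from (7) that

$$\|g\psi\|_{\mathcal F}\le(Cr)^{2r}e^{-R_0/16}\le1$$

once $C_0$ is large enough. The function $(1-\chi)(1-\psi)$ vanishes in a neighborhood of $\Sigma$. Therefore (6) gives

$$\|\langle\mathcal W,g(1-\chi)\rangle\|=\|\langle\mathcal W,g\psi(1-\chi)\rangle\|\le4. \tag{8}$$

**Step 3: separating the factors.** Let $\Pi_E$ be the orthogonal projection of $\mathbb R^n$ onto $E$, and put $b_i=R|\Pi_Ee_i|$. Then $|s_i|\le b_i$ on the support of $\chi$, and $\sum b_i^2=rR^2$. Define $J=\{i:b_i>1/(2rR^2)\}$. It follows that

$$|J|\le4r^3R^6,\qquad\sum_{i\notin J}b_i^3\le\tfrac12.$$

The triangle wave

$$\tau_i(s)=\frac{8b_i}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi s_i}{2b_i}$$

equals $s_i$ when $|s_i|\le b_i$, and $\|\tau_i\|_{\mathcal F}\le b_i$. Set $\tau_i=0$ if $b_i=0$. Since $b_i\le1/2$ for $i\notin J$, expanding $\log(1+s_i)$ gives

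$$g_{J^c}\,\chi=\chi\cdot\exp\Big(-\frac12\sum_{i\notin J}s_i^2\Big)\cdot\exp\Big(\sum_{i\notin J}\sum_{j\ge3}\frac{(-1)^{j-1}}j\tau_i^j\Big).$$

The middle factor is a Gaussian characteristic function, so its norm is 1. The last factor has norm at most $\exp\sum_{i\notin J}b_i^3\le2$. Hence $\|g_{J^c}\chi\|_{\mathcal F}\le6$. By (6) and (8),

$$\|\mathcal G\|\le6\,T(|J|)+4.$$

Finally, $|J|\le(2N)^C$ and $\binom{|J|+N}N\le(|J|+1)^N$. This proves the last bound in (3). □

## 4 Logarithmic dependence for bounded matrices

For fixed $t$, the mean in Theorem 1(b) has norm of order $1/n$. When the mean is comparable in size to the factors, an exponential violation requires exponential dimension.

**Theorem 6.** *Let $0<\eta\le1$, let $(1-\eta)I\preceq A_i\preceq I$ for all $i$, and suppose $\mu=\|\mathcal M\|>0$. For every $0<\delta\le1$,*

$$\|\mathcal G\|\le N^{40\eta/\delta}\big(\mu+\delta(1-\mu)\big)^n. \tag{9}$$

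*Consequently,*

$$\|\mathcal G\|\le\mu^n\exp\left(13\sqrt{\eta\,n\,\frac{1-\mu}{\mu}\log N}\right). \tag{10}$$

The choice $\eta=1$ covers all orthogonal projections and, after scaling, all positive-semidefinite families.

The proof takes the derivatives in (2) one at a time. Put

$$m=\frac{40\eta}\delta,\qquad \varphi(p)=\log\big(p+\delta(1-p)\big)\quad(0\le p\le1).$$

The function $\varphi$ is smooth, concave and nondecreasing. For states, write $S(\rho)=-\operatorname{tr}\rho\log\rho$ and $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. Recall that $0\le S\le\log N$. All maxima below are over states.

**Lemma 7.** *Let $(1-\eta)I\preceq A\preceq I$, let $\sigma\succ0$ be a state, and put $p=\operatorname{tr}\sigma A$. For every state $\rho$ and every $b\ge\delta/10$,*

$$\frac3b|\operatorname{tr}\rho A-p|-mD(\rho\|\sigma)\le\frac{9\delta\,p(1-p)}{40b^2}.$$

*Proof.* Write $A=I-\eta Q$ with $0\preceq Q\preceq I$. Put $y=\operatorname{tr}\rho Q$ and $q=\operatorname{tr}\sigma Q$. Relative entropy does not increase under the measurement $\{Q,I-Q\}$ [12]. Hence $D(\rho\|\sigma)$ is at least the relative entropy $d(y\|q)$ of the corresponding Bernoulli laws.

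For $|u|\le1$, the Gibbs variational inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give

$$u(y-q)-d(y\|q)\le\log\big(qe^{u(1-q)}+(1-q)e^{-uq}\big)\le u^2q(1-q).$$

Take $u=\pm3\eta/(bm)=\pm3\delta/(40b)$ and multiply by $m$. The claim follows because $\eta q=1-p$ and $1-q\le p$. □

**Lemma 8.** *Let $(1-\eta)I\preceq A\preceq I$, and let $F$ be a concave $C^1$ function on the states. Suppose an entire function $f$ satisfies*

$$\log|f(z)|\le\max_\rho\big[(\operatorname{Re}z)\operatorname{tr}\rho A+F(\rho)+mS(\rho)\big]\qquad(z\in\mathbb C).$$

*Then*

$$\log|f'(0)|\le V:=\max_\rho\big[\varphi(\operatorname{tr}\rho A)+F(\rho)+mS(\rho)\big].$$

*Proof.* Let $\sigma$ attain $V$. It is positive definite, because $S$ has infinite inward slope at singular states. Put

$$p=\operatorname{tr}\sigma A,\qquad a=p+\delta(1-p),\qquad b=\max(p,\delta/10).$$

Then $b\le a$ and $0\le\varphi'(p)\le1/b$.

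The entropy lies below its tangent at $\sigma$ by exactly $D(\rho\|\sigma)$. Concavity of $F$ and stationarity at $\sigma$ therefore give, for every $\rho$,

$$F(\rho)+mS(\rho)\le V-\log a-\varphi'(p)(\operatorname{tr}\rho A-p)-mD(\rho\|\sigma). \tag{11}$$

If $h$ is holomorphic and $|h|\le1$ on the unit disc, the Schwarz–Pick lemma gives $|h'(0)|\le1-|h(0)|^2$. Hence $|h(0)|+\frac12|h'(0)|\le1$.

Apply this to a normalized multiple of $h(w)=e^{-2w}f(2w/b)$. Since $h(0)+\frac12h'(0)=f'(0)/b$, it gives

$$|f'(0)|\le b\max_{|z|\le2/b}|e^{-bz}f(z)|.$$

The hypothesis on $f$ now yields

$$\log|f'(0)|\le\log b+\max_\rho\Big[\frac2b|\operatorname{tr}\rho A-b|+F(\rho)+mS(\rho)\Big].$$

By (11) and Lemma 7,

$$\log|f'(0)|-V\le\log\frac ba+\frac{2(b-p)}b+\frac{9\delta\,p(1-p)}{40b^2}. \tag{12}$$

Suppose first that $p\ge\delta/10$. Then $b=p$, and $v=\delta(1-p)/p$ lies in $[0,10]$. The right side of (12) equals $9v/40-\log(1+v)$. This is nonpositive, since concavity gives $\log(1+v)\ge v\log(11)/10\ge9v/40$.

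Suppose next that $p<\delta/10$. Then $b/a\le1/10$, and $w=p/b$ lies in $[0,1]$. The right side of (12) is at most

$$-\log10+2(1-w)+\tfrac94w\le\tfrac94-\log10<0.\qquad\square$$

*Proof of Theorem 6.* Fix unit vectors $x,y$. Let $f_0(z)=y^*e^{\sum z_iA_i}x$, and define

$$f_j(z_{j+1},\dots,z_n)=\partial_1\cdots\partial_jf_0(0,\dots,0,z_{j+1},\dots,z_n).$$

We claim that

$$\log|f_j|\le\max_\rho\Big[\sum_{i\le j}\varphi(\operatorname{tr}\rho A_i)+\sum_{i>j}(\operatorname{Re}z_i)\operatorname{tr}\rho A_i+mS(\rho)\Big]. \tag{13}$$

For $j=0$, this follows from (2) and $S\ge0$. The step from $j-1$ to $j$ is Lemma 8, applied in the variable $z_j$ with the later variables fixed.

At $j=n$ one has $f_n=y^*\mathcal Gx$. Jensen's inequality bounds the right side of (13) by $n\varphi(\mu)+m\log N$. This proves (9).

Put $\alpha=40\eta\log N$ and $\beta=n(1-\mu)/\mu$. By (9), $\log(\|\mathcal G\|/\mu^n)\le\alpha/\delta+\beta\delta$. If $\alpha<\beta$, the infimum over $\delta\in(0,1]$ is $2\sqrt{\alpha\beta}$. If $\alpha\ge\beta$, the trivial bound $\|\mathcal G\|\le1$ gives $\log(\|\mathcal G\|/\mu^n)\le\beta\le\sqrt{\alpha\beta}$. Since $2\sqrt{40}<13$, (10) follows. □

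For positive-semidefinite contractions, (10) shows that

$$\|\mathcal G\|^{1/n}\le(1+o(1))\|\mathcal M\|\qquad\text{whenever }\log N=o(n\mu).$$

The projections of Theorem 1(b) with $L\le8^t$ satisfy $\log N\le2n\mu$ and violate this conclusion. The threshold therefore has the right order.

The Recht–Ré conjecture also covers incomplete passes, and so does the bound.

**Proposition 9 (Shorter products).** *Assume the hypotheses of Theorem 6. For $1\le k\le n$, let $\mathcal G_k$ be the average of all products of $k$ factors with distinct indices. Then*

$$\|\mathcal G_k\|\le\mu^k\exp\left(15\sqrt{\eta\,k\,\frac{1-\mu}\mu\log N}\right).$$

*Proof.* Take $0<\delta\le3/4$. For $u\in\mathbb R_+^n$, define the convex function

$$V(u)=\max_\rho\Big[\sum_iu_i\varphi(\operatorname{tr}\rho A_i)+mS(\rho)\Big].$$

By (13), $\|\mathcal G_k\|\le\mathbb E\,e^{V(\mathbf 1_J)}$, where $J$ is a uniform $k$-subset.

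Draw the pattern of coincidences among $k$ independent uniform indices, and label its classes by distinct random elements of $J$. The resulting count vector $u$ has the law of the counts of $k$ independent samples. By symmetry, $\mathbb E[u\mid J]=\mathbf 1_J$. Jensen's inequality gives $\|\mathcal G_k\|\le\mathbb E\,e^{V(u)}$.

Now fix any count vector $u$, with maximizer $\sigma$. Put $p=\operatorname{tr}\sigma A_i$, $a=p+\delta(1-p)$ and $v=\delta(1-p)/a\in[0,1]$. The tangent argument used for (11), followed by Lemma 7 with $b=a$, gives

$$V(u+e_i)-V(u)\le\max_\rho\big[\varphi(\operatorname{tr}\rho A_i)-mD(\rho\|\sigma)\big]\le\log a+\frac v4.$$

Put $\delta'=4\delta/3$. Since $e^{v/4}\le1+v/3$, the right side is at most $\log(p+\delta'(1-p))$. Exponentiating, averaging over $i$ and iterating gives

$$\|\mathcal G_k\|\le N^{54\eta/\delta'}\big(\mu+\delta'(1-\mu)\big)^k.$$

Optimize over $\delta'\in(0,1]$ as before. □

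## 5 The convergence comparison

Consider a consistent least-squares problem whose $n$ terms have real Hessians $0\preceq H_i\preceq I$. Put

$$\kappa=1\Big/\lambda_{\min}\Big(\frac1n\sum_iH_i\Big).$$

A gradient step of size $\eta$ on term $i$ multiplies the error by $A_i=I-\eta H_i$. The Kaczmarz and block Kaczmarz methods are the case in which each $H_i$ is a projection and $\eta=1$.

An epoch consists of $n$ steps. Let $x_K$ be the error after $K$ epochs, and define the mean-square exponent

$$\Lambda=-\lim_{K\to\infty}\frac1K\log\max_{|x_0|=1}\mathbb E|x_K|^2.$$

Write $\Lambda_{\rm shuffle}$ when each epoch uses a fresh uniform permutation, and $\Lambda_{\rm iid}$ when indices are independent and uniform.

**Corollary 10.** *If $2\le\kappa<\infty$ and $0<\eta\le1$, then*

$$\Lambda_{\rm shuffle}\ge\left(1-52\sqrt{\frac{\kappa\log N}n}\right)\Lambda_{\rm iid}.$$

*Proof.* Let $\Phi_K$ be the product of the step matrices over $K$ epochs, and put $\mathcal E=\mathbb E[\Phi_1\otimes\Phi_1]$. For the two methods, $\mathcal E$ equals $\mathcal G(A_i\otimes A_i)$ and $\mathcal M(A_i\otimes A_i)^n$, respectively. Both matrices are symmetric, so

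$$\|\mathcal E\|^K=\|\mathbb E[\Phi_K\otimes\Phi_K]\|\le\mathbb E\|\Phi_K\|_F^2=\operatorname{vec}(I)^T\mathcal E^K\operatorname{vec}(I)\le N\|\mathcal E\|^K.$$

It follows that $\Lambda=-\log\|\mathcal E\|$.

Put $\nu=\|\mathcal M(A_i\otimes A_i)\|$. Since $A_i\otimes A_i\preceq A_i\otimes I$, one has $\nu\le1-\eta/\kappa$. Testing on $x\otimes x$, with $x$ a top eigenvector of $\mathcal M(A_i)$, gives $\nu\ge(1-\eta/\kappa)^2\ge1/4$.

Apply (10) to the matrices $A_i\otimes A_i$, with dimension $N^2$ and parameter $\min(1,2\eta)$. This gives

$$\Lambda_{\rm iid}-\Lambda_{\rm shuffle}\le52\sqrt{\eta n(1-\nu)\log N}\le52(1-\nu)\sqrt{\kappa n\log N}.$$

The result follows from $\Lambda_{\rm iid}=-n\log\nu\ge n(1-\nu)$. □

For the Kaczmarz method on a matrix with unit rows and full column rank $N\ge2$, the factor is $1-52\sqrt{\log N}/\sigma_{\min}$, where $\sigma_{\min}$ is the least singular value. The corollary compares the actual exponents of the two methods on the same problem.

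## 6 Prior work and scope

The closest earlier results are the following.

1. **Loewner order.** Goyal [1] rules out a finite multiplier at $n=N=3$, and notes that De Sa's norm counterexamples are not projections. Theorem 1 supplies norm counterexamples that are projections. Theorem 2 shows that in norm each dimension has one multiplier valid for all $n$.

2. **Norm counterexamples.** The failure of $\mathcal C=1$ is due to Lai–Lim [4] and De Sa [5]. The use of a regular simplex in Theorem 1(a) is De Sa's idea. The Clifford representation and the chain in part (b) are added here.

3. **Upper bounds.** Bounding each factor by its trace gives $\mathcal C(n,N)\le N^n$; compare [3]. Albar, Junge and Zhao [6] obtain dimension-free constants that depend on the length of the product. Peng [7] proves $0\preceq\mathcal G\preceq I$ when $\mathcal M\preceq I$ and $\|A_i-I\|\le1/(4n^2)$. I know of no earlier published bound for (1) over all positive-semidefinite matrices that is independent of $n$, or of the form (10).

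4. **Norms inside the expectation.** De Sa [5] and Liu [8] give projection examples for the comparison of expected norms. That is a different inequality, and it is not treated here.

5. **Coordinate descent.** Li and Sun [9] show that randomly permuted coordinate descent has the same order of worst-case complexity as independent sampling on smooth strongly convex functions. Corollary 10 has leading constant one and holds instance by instance, but it is informative only when $n$ is large compared with $\kappa\log N$. The square block structure of [2] forces $\kappa\ge n$. The corollary therefore says nothing in that setting, and it does not settle the conjecture of Kim, Lee and Yun [10].

Several ideas in the proofs are borrowed. The Gaussian identity in Lemma 3 is a form of MacMahon's master theorem. The distribution $\mathcal W$ comes from the Weyl functional calculus [13]. Removing one variable at a time while tracking a variational bound follows Gurvits's capacity method [14], which he used for lower bounds on stable polynomials. Entropy smoothing of the top eigenvalue is standard [15]. The sampling comparison in Proposition 9 is Hoeffding's [16].

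Two quantitative questions remain open. Theorem 2 places $\log\sup_n\mathcal C(n,N)$ between $cN$ and $CN\log N$ for $N\ge8$, leaving a logarithmic gap. The threshold in Theorem 6 is sharp, but the exponent in (10) is not claimed to be optimal below that threshold.

## 7 Verification and AI disclosure

This note was produced by an AI system. No proof relies on a computer calculation, and the numerical constants have not been optimized. The arguments have not been formally verified or refereed.
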